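\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\1{{\bf 1}}
\def\ox{\overline{x}}
\DeclareMathOperator{\diag}{diag}

\title{Convergence Speed in Distributed Averaging with Signed Scalings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scaled agreement algorithm on a fixed, connected, symmetric graph with $n$ nodes and diameter $D$. Each node rescales its initial value once, and the nodes then run a centrally designed, time-invariant iteration $x:=Ax$, storing one number each. Olshevsky and Tsitsiklis proved that this takes $\Omega(n^2)$ steps on a line if the scale factors are positive and bounded, even when $A$ has negative entries. We show that the barrier disappears if the scale factors may have both signs. On a line, we obtain the exact average in $n-1$ steps, which is optimal, with scale factors of magnitude at most one. On every graph, we reach accuracy $\epsilon$ in $O(\min\{n,D\log n\}\log(n/\epsilon))$ steps with scale factors of magnitude at most two. With polynomially bounded scale factors, we reach any inverse polynomial accuracy in $O(D)$ steps, which is optimal up to a constant. In all cases, the powers of $A$ are bounded by a polynomial in $n$.
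\end{abstract}

\section{Introduction}

In the distributed \emph{averaging} problem, each node of a network holds a number, and all nodes wish to learn the mean by communicating with their neighbors. The simplest algorithms let every node keep one number and repeatedly replace it by a fixed linear combination of the numbers that it sees. They are usually slow: information spreads by diffusion, and needs about $d^2$ steps to travel a distance $d$.

Olshevsky and Tsitsiklis \cite{OT} made this limitation precise. They observed that an iteration $x:=Ax$ that converges to the consensus value $\sum_i\pi_ix_i(0)$, with all $\pi_i\neq0$, computes the average if node $i$ first divides its value by $n\pi_i$. To keep this division numerically safe, they required $n\pi_i\geq1/C$. Under this condition they proved an $\Omega(n^2/C)$ lower bound on the line graph, which allows $A$ to have negative entries, and they nearly matched it on every graph. Related work on faster averaging falls into three groups.

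\medskip
\noindent{\bf Better nonnegative weights:} Olesker-Taylor and Zanetti \cite{OZ} construct, on every graph of diameter $D$, a stochastic matrix with $n\pi_i\geq1/2$ and spectral gap $\Omega(1/D^2)$. To our knowledge, this is the best general guarantee in terms of $D$ for the algorithms considered here. Hao and Barooah \cite{HB} obtain size-independent rates on lattices with asymmetric weights. On a line, such a rate forces some of the positive numbers $\pi_i$ to be exponentially small (see Theorem \ref{th:pos}).

\noindent{\bf Additional memory:} Lifted Markov chains \cite{DHN,JSS} and momentum methods \cite{O} converge in linear or nearly linear time, and stored past values allow exact computation in finite time \cite{SH}. These methods keep several numbers per node. With one number per node and no initial scaling, the quadratic lower bound holds even for smooth nonlinear updates \cite{OT2}.

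\noindent{\bf Time-varying weights:} If the matrix may change at every step, the exact average can be found in at most $2D$ steps; see \cite{HJOV} and the references therein.

\medskip
In this paper, we keep the algorithm of \cite{OT}, with one number per node and one matrix. We note that the condition $n\pi_i\geq1/C$ restricts both the size and the sign of $\pi_i$, and that only the size matters for the division. Our main finding is that dropping the restriction on the sign improves the convergence time from about $D^2$ to about $D$, on every graph. The price is that the powers of $A$ are bounded by a polynomial in $n$, where a stochastic matrix would give the bound $1$. This costs $O(\log n)$ extra bits of precision.

Our basic operation is a matrix form of the folding lemma for continued fractions \cite{MF,PS}. The use of folding to produce nilpotent tridiagonal matrices is known: Blattner \cite{B} uses two such doubling operations to classify the irreducible ones with entries in $\{-1,0,1\}$, and a related self-similar tridiagonal matrix appears in \cite{CCL}. What we add is a weighted fold that yields a well-conditioned averaging iteration, an estimate showing that a folded line acts on its neighbors almost like a single node, and a way of assembling such lines along any tree.

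The paper is organized as follows. Section \ref{s:def} defines the algorithm and our measures of speed and conditioning. In Section \ref{s:pos}, we record that positive scale factors lead to nearly quadratic time on a line even when they are polynomially large. In Section \ref{s:line}, we construct an iteration on the line that is exact after $n-1$ steps (Theorem \ref{th:line}). In Section \ref{s:gen}, we treat general graphs (Theorem \ref{th:gen}). Section \ref{s:end} lists some questions that remain open.

\section{The scaled agreement algorithm}\label{s:def}

Let $G$ be a connected symmetric graph with $n\geq2$ nodes and diameter $D$. The \emph{line graph} has the edges $\{i,i+1\}$, $1\leq i<n$. We write $\1$ for the all-ones vector and $e_i$ for the $i$th unit vector. Logarithms are to base 2, and $\|A\|_\infty$ is the largest absolute row sum of $A$.

We call a real matrix $A$ \emph{admissible} for $G$ if $a_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent, and if
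\[
\lim_{t\to\infty}A^t=\1\pi^T
\]
for a vector $\pi$ with nonzero entries. This is the class introduced in Section 4 of \cite{OT}. For such a matrix, $A\1=\1$, $\pi^TA=\pi^T$, and $\sum_i\pi_i=1$. The \emph{scaled agreement algorithm} is
\[
\ox_i(0)=\frac{x_i(0)}{n\pi_i},\qquad \ox(t+1)=A\,\ox(t),
\]
and every $\ox_i(t)$ converges to $\frac1n\sum_jx_j(0)$.

As in \cite{OT}, the \emph{convergence rate} $\rho$ is the largest modulus of an eigenvalue of $A$ other than $1$. For $0<\epsilon<1$, the \emph{convergence time} $T_n(\epsilon)$ is the least $T$ such that
\[
\|A^tx-\1\pi^Tx\|_\infty\leq\epsilon\,\|x-\1\pi^Tx\|_\infty
\qquad\text{for all $x$ and all $t\geq T$.}
\]
Since $A^tx-\1\pi^Tx=(A^t-\1\pi^T)(x-\1\pi^Tx)$, upper bounds on $T_n(\epsilon)$ follow from bounds on $\|A^t-\1\pi^T\|_\infty$.

Every admissible matrix satisfies
\begin{equation}\label{eq:diam}
T_n(\epsilon)\geq D/2.
\end{equation}
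Indeed, let $t<D/2$ and take two nodes at distance $D$. Let $x$ equal $1$ within distance $t$ of the first, $-1$ within distance $t$ of the second, and $0$ elsewhere. At time $t$ the two nodes still hold $1$ and $-1$, so the error has not decreased.

We measure conditioning by the two quantities
\[
C(A)=\max_i\frac1{n|\pi_i|},\qquad K(A)=\sup_{t\geq0}\|A^t\|_\infty.
\]
The iterates satisfy $\|\ox(t)\|_\infty\leq C(A)K(A)\|x(0)\|_\infty$. An error of size $\xi$ in the scaling and in each step changes $\ox(t)$ by at most $(t+1)K(A)\xi$. Thus, if $C(A)$ and $K(A)$ are polynomial in $n$, then words of $O(\log(nt/\epsilon))$ bits suffice to carry out $t$ steps with error $\epsilon\|x(0)\|_\infty$.

\section{A lower bound for positive scalings}\label{s:pos}

The $\Omega(n^2/C)$ bound of \cite{OT} says nothing when $C\geq n^2$. Since our designs are only polynomially conditioned, we first check that this allowance does not by itself explain their speed. The proof is the standard argument that a spectral gap implies exponential concentration \cite{AM}, and is included for comparison.

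\begin{theorem}\label{th:pos}
Let $A$ be admissible for the line graph, with $n\pi_i\geq1/C>0$ for all $i$. Then
\[
\rho\geq1-c\,\frac{\log^2(2C)}{n^2}
\]
for an absolute constant $c$. If $C$ is polynomial in $n$, then $T_n(1/2)=\Omega(n^2/\log^2n)$.
\end{theorem}

\begin{proof}
The relations $A\1=\1$ and $\pi^TA=\pi^T$ give, by induction on $i$, that $\pi_ia_{i,i+1}=\pi_{i+1}a_{i+1,i}$. Call this number $c_i$. Thus $A$ is self-adjoint for the inner product weighted by $\pi$, its eigenvalues lie in $(-1,1]$, and
\[
0\leq\langle y,(I-A)y\rangle_\pi=\sum_ic_i(y_{i+1}-y_i)^2\leq2\sum_i\pi_iy_i^2 .
\]
Step vectors give $c_i\geq0$, and unit vectors then give $c_i\leq2\pi_{i+1}$. Let $1-\gamma$ be the second largest eigenvalue, and let $F(j)=\sum_{i>j}\pi_i$. After reversing the line if necessary, there is some $k\leq(n+1)/2$ with $F(k)\leq1/2$.

For integers $j\geq k$ and $b\geq 1$, let $y_i=\min\{\max\{i-j,0\},b\}$. The support of $y$ has $\pi$-measure at most $1/2$, so its variance is at least $\frac12\sum_i\pi_iy_i^2\geq\frac12b^2F(j+b)$. The variational characterization of $\gamma$ yields $\frac12\gamma b^2F(j+b)\leq2F(j)$. With $b=\lceil\sqrt{8/\gamma}\,\rceil$, we get $F(j+b)\leq F(j)/2$. Hence, for $q=\lceil\log(8C)\rceil$,
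\[
\frac{n-k-qb}{Cn}\leq F(k+qb)\leq\frac1{16C}.
\]
It follows that $qb\geq3n/16$. Since $b\leq2\sqrt{8/\gamma}$, we obtain $\gamma=O(q^2/n^2)$. The bound on $T_n(1/2)$ follows by starting from an eigenvector for $1-\gamma$.
\end{proof}

\section{Convergence time for the line graph}\label{s:line}

We now let the entries of $\pi$ have either sign.

\begin{theorem}\label{th:line}
For every $n\geq2$, there is an admissible matrix $A$ for the line graph such that
\[
A^{n-1}=\1\pi^T,\qquad C(A)\leq1,\qquad K(A)=O(n^{10}).
\]
In particular, $\rho=0$, and every node holds the exact average after $n-1$ steps. If $n$ is odd, then moreover $K(A)\leq n^5$ and $\|\ox(t)\|_\infty\leq\sqrt{2n}\,\|x(0)\|_\infty$ for all $t$.
\end{theorem}

The number of steps cannot be reduced, because node $n$ has no influence on node $1$ before time $n-1$. The rest of this section proves the theorem.

\subsection{An example}

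Consider the following iteration on seven nodes:
\begin{gather*}
x_1:=x_2,\qquad x_2:=2x_3-x_1,\qquad x_3:=(x_2+x_4)/2,\\
x_4:=x_4+2(x_3-x_5),\\
x_7:=x_6,\qquad x_6:=2x_5-x_7,\qquad x_5:=(x_6+x_4)/2.
\end{gather*}
The two halves are mirror images, and the $3\times3$ matrix that governs each half is nilpotent. The differences $x_i-x_{8-i}$ are not affected by $x_4$, so they vanish after three steps. From then on $x_4$ is constant, and after three more steps every node holds its value. Here $\pi=(-1,1,4,1,-4,-1,1)$.

The middle node uses its two neighbors with opposite signs, so the two echoes of its own value cancel. We will use this cancellation recursively to build nilpotent halves of any length.

\subsection{Folding}

By a \emph{pencil} we mean a matrix $Z(z)=zM-S$, where $M$ is real, diagonal, and invertible, and $S$ is real and symmetric. Its \emph{iteration matrix} is $A=M^{-1}S$. For large $|z|$,
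\begin{equation}\label{eq:series}
Z(z)^{-1}=\sum_{t\geq0}z^{-t-1}A^tM^{-1}.
\end{equation}
If $Z(1)\1=0$, then $A\1=\1$ and $\1^TMA=\1^TM$. For a polynomial $f$ in $1/z$, we let $\|f\|$ be the sum of the absolute values of its coefficients. Note that $\|fg\|\leq\|f\|\,\|g\|$.

Let $Z$ be a tridiagonal pencil of size $m$. We write
\[
R=Z^{-1},\qquad\phi=Re_1,\qquad\psi=Re_m.
\]
Given $\delta>0$ and $p\in\{1,z,z-1\}$, the \emph{$(p,\delta)$-fold} of $Z$ is
\[
Z'=\begin{pmatrix}
Z/\delta&-e_1/\delta&0\\
-e_1^T/\delta&p&e_1^T/\delta\\
0&e_1/\delta&-Z/\delta
\end{pmatrix}.
\]
The column vector $v=(\phi,1,\phi)$ satisfies $Z'v=(0,p,0)$. Using this and the symmetry of $R$, a direct multiplication shows that the inverse of $Z'$ is
\begin{equation}\label{eq:inv}
R'=\frac{vv^T}{p}+\diag(\delta R,\,0,\,-\delta R).
\end{equation}

We place the indices on a line by listing the first block in reverse order, then the middle index, and then the last block. If $p=z$ or $p=z-1$, this makes $Z'$ a tridiagonal pencil of size $2m+1$.

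If $p=1$, we eliminate the middle index, and the fold is understood to be the Schur complement $\diag(Z/\delta,-Z/\delta)-bb^T$, where $b=(-e_1,e_1)/\delta$. This is a tridiagonal pencil of size $2m$. Equation (\ref{eq:inv}) and the formulas below then hold with the middle index deleted.

The ends of the new line are the $m$th indices of the two blocks. So if $R_{1m}=z^{-m}$, the columns of $R'$ that belong to the two ends are, in block form,
\begin{equation}\label{eq:rec}
\phi'=(\zeta\phi+\delta\psi,\ \zeta,\ \zeta\phi),\qquad
\psi'=(\zeta\phi,\ \zeta,\ \zeta\phi-\delta\psi),\qquad
\text{where }\zeta=z^{-m}/p,
\end{equation}
and the corner entry of $R'$ is $z^{-2m}/p$.

\subsection{Nilpotent lines}

Let $Z_1=z$. For $m\geq1$, let $Z_{2m}$ be the $(1,1/6)$-fold of $Z_m$, and let $Z_{2m+1}$ be its $(z,1/6)$-fold. The value $1/6$ is chosen for part (e) of the next lemma, which is the estimate needed for general graphs.

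\begin{lemma}\label{l:block}
The pencil $Z_m=zM-S$ has the following properties, for all $i$ and $j$.
\begin{itemize}
\item[(a)] $R_{ij}$ is a polynomial in $1/z$ of degree at most $m$, and $R_{1m}=z^{-m}$.
\item[(b)] $1\leq|M_{ii}|\leq m^3$, and $1\leq|S_{i,i+1}|\leq6m^3$ for $i<m$.
\item[(c)] $\|\phi_i\|\leq m^{1/4}$, $\|\psi_i\|\leq m^{1/4}$, and $\|R_{ij}\|\leq m^{1/2}$.
\item[(d)] $\phi_i(1)\geq1$ and $\psi_i(1)\geq0$.
\item[(e)] If each of $f$ and $f'$ is either the constant $1$ or one of the functions $\phi_i(z)/\phi_i(1)$, then
\[
\Big\|\frac{ff'-1}{z-1}\Big\|\leq144\,m.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a)--(c) hold for $m=1$, and we argue by induction. Part (a) follows from (\ref{eq:inv}) and (\ref{eq:rec}). A fold at least doubles $m$. It multiplies the magnitudes in (b) by $6<2^3$; a new entry of $M$ equals $1$, and the new off-diagonal entries of $S$ have magnitude $6$ or $36$. This proves (b). By (\ref{eq:inv}) and (\ref{eq:rec}), a fold multiplies each bound in (c) by at most $7/6<2^{1/4}$. This proves (c).

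Let $1=m_0<m_1<\cdots<m_k=m$ be the sizes that occur in the construction of $Z_m$, so that $m_l\leq2^{l-k}m$. Let $\zeta_0=1/z$, and let $\zeta_l=z^{-(m_l-m_{l-1})}$ be the monomial $\zeta$ of the $l$th fold. Define
\[
\mathcal G_l=\Big\{1,\ \zeta_l,\ \frac{6\zeta_l-1}{5}\Big\},
\]
and let $\mathcal C_l$ be the set of nonnegative linear combinations of products $g_0g_1\cdots g_l$ with $g_j\in\mathcal G_j$. Each such product equals $1$ at $z=1$. In terms of $\chi=\phi-\psi$, the recursion (\ref{eq:rec}) reads
\[
\psi'=\Big(\zeta\psi+\zeta\chi,\ \ \zeta,\ \ \frac56\cdot\frac{6\zeta-1}5\,\psi+\zeta\chi\Big),
\qquad
\chi'=\Big(\frac\psi6,\ 0,\ \frac\psi6\Big).
\]
Initially $\psi=\zeta_0$ and $\chi=0$. Hence, after $l$ folds, the entries of $\psi$, $\chi$, and $\phi=\psi+\chi$ all lie in $\mathcal C_l$. In particular, $\psi_i(1)\geq0$ at every stage, and (\ref{eq:rec}) then gives $\phi_i(1)\geq1$. This proves (d).

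It also follows that $f$ and $f'$ are convex combinations of products $g_0\cdots g_k$. So it is enough to prove (e) with $ff'$ replaced by $h_0\cdots h_k$, where $h_l=g_lg_l'$ and $g_l,g_l'\in\mathcal G_l$. Since $(z^{-a}-1)/(z-1)=-(z^{-1}+\cdots+z^{-a})$, every $g\in\mathcal G_l$ satisfies $\|g\|\leq7/5$ and $\|(g-1)/(z-1)\|\leq6m_l/5$. Therefore,
\[
\|h_l\|\leq\frac{49}{25},\qquad
\Big\|\frac{h_l-1}{z-1}\Big\|\leq\Big(1+\frac75\Big)\frac{6m_l}5=\frac{72}{25}m_l.
\]
The identity $h_0\cdots h_k-1=\sum_l(h_l-1)h_{l+1}\cdots h_k$ now gives
\[
\Big\|\frac{h_0\cdots h_k-1}{z-1}\Big\|\leq\frac{72}{25}\,m\sum_{l=0}^k\Big(\frac{49}{50}\Big)^{k-l}\leq144\,m.\qedhere
\]
\end{proof}

\subsection{An odd number of nodes}

One more fold introduces the eigenvalue $1$.

\begin{lemma}\label{l:odd}
For every odd $n\geq1$, there is a tridiagonal pencil $Z_n^*=zM-S$ of size $n$ such that:
\begin{itemize}
\item[(a)] $Z_n^*(1)\1=0$, $\ \1^TM\1=1$, and $1\leq|M_{ii}|\leq n^4$ for all $i$.
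\item[(b)] We have
\[
Z_n^*(z)^{-1}=\frac{\1\1^T}{z-1}+E(z),
\]
where each $E_{ij}$ is a polynomial in $1/z$ of degree at most $n-1$, with $\|E_{ij}\|\leq73n$.
\item[(c)] $\det Z_n^*(z)$ is a nonzero multiple of $z^{n-1}(z-1)$.
\end{itemize}
For $n\geq3$, its iteration matrix has all the properties stated in Theorem \ref{th:line}.
\end{lemma}

\begin{proof}
For $n=1$, take $Z_1^*=z-1$. For $n=2m+1\geq3$, let $Z'$ be the $(z-1,1)$-fold of $Z_m$, and put
\[
U=\diag(v(1)),\qquad Z_n^*=UZ'U.
\]
By Lemma \ref{l:block}, $1\leq U_{ii}\leq m^{1/4}$, and so $1\leq|M_{ii}|\leq m^{7/2}$. Since $Z'(1)v(1)=0$, we have $Z_n^*(1)\1=0$. With $f_i=v_i(z)/v_i(1)$, equation (\ref{eq:inv}) becomes
\begin{equation}\label{eq:star}
Z_n^*(z)^{-1}=\frac{ff^T}{z-1}+U^{-1}\diag(R,0,-R)\,U^{-1}.
\end{equation}
Lemma \ref{l:block}(a),(c),(e) gives part (b), with $\|E_{ij}\|\leq144m+\sqrt m\leq73n$.

Let $A=M^{-1}S$. Comparing (b) with (\ref{eq:series}), we find that $A^t=\1\1^TM$ for all $t\geq n-1$. Since $A\1=\1$, this gives $\1^TM\1=1$. It also shows that the eigenvalues of $A$ are $1,0,\ldots,0$, which proves (c). Thus $A$ is admissible, with $\pi_i=M_{ii}$ and $C(A)\leq1/n$.

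Finally, the coefficients of $f_if_j/(z-1)$, as a series in $1/z$, are partial sums of the coefficients of $f_if_j$. By (\ref{eq:series}), (\ref{eq:star}), and Lemma \ref{l:block}(c), every entry of $A^tM^{-1}$ has magnitude at most $2\sqrt m$. Hence $\|A^t\|_\infty\leq2nm^4\leq n^5$, and the vector $\ox(t)=\frac1nA^tM^{-1}x(0)$ has norm at most $2\sqrt m\,\|x(0)\|_\infty\leq\sqrt{2n}\,\|x(0)\|_\infty$.
\end{proof}

\subsection{An even number of nodes}

For $n=2$, take $A=\frac12\1\1^T$. For $n=2m+2\geq4$, we let a nilpotent line of size $n-1$ govern the differences between adjacent values.

Let $\beta=1/(54m^4)$, and let $Z'=zM'-S'$ be the $(z,\beta)$-fold of $Z_m$. Put $a=1+1/\beta$ and $b=-1/\beta$. By (\ref{eq:rec}), the vector $w=a\phi'(1)+b\psi'(1)$ has the block form
\[
w=\big(\phi(1)+(1+\beta)\psi(1),\ \ 1,\ \ \phi(1)+\psi(1)\big),
\]
so that $1\leq w_i\leq3m^{1/4}$. From now on we number the indices along the line. Then $Z'(1)w=ae_1+be_{n-1}$. Let $W=\diag(w)$, and consider the pencil $\widetilde Z=WZ'W=z\widetilde M-\widetilde S$, with iteration matrix $N$. By (\ref{eq:series}), (\ref{eq:inv}), and Lemma \ref{l:block}, we have $N^{n-1}=0$, and all entries of $N^t\widetilde M^{-1}$ have magnitude at most $2\sqrt m$.

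Define
\[
c_1=aw_1,\qquad c_i=S'_{i-1,i}\,w_{i-1}w_i\quad(1<i<n),\qquad c_n=bw_{n-1}.
\]
By Lemma \ref{l:block}(b), $0<|c_i|\leq54m^{7/2}/\beta$. Let $\Gamma=\diag(c_1,\ldots,c_n)$, and let $\nabla$ be the $(n-1)\times n$ matrix given by $(\nabla x)_i=x_{i+1}-x_i$. Then
\[
\widetilde Z(1)=\nabla\Gamma\nabla^T,
\]
because the two sides have the same off-diagonal entries and the same row sums $(c_1,0,\ldots,0,c_n)$. We take
\[
A=I-\Gamma\nabla^T\widetilde M^{-1}\nabla .
\]
This matrix is tridiagonal, it satisfies $A\1=\1$, and the vector with entries $1/c_i$ is a left eigenvector with eigenvalue $1$. Furthermore,
\[
\widetilde M^{-1}\nabla A=\big(I-\widetilde M^{-1}\widetilde Z(1)\big)\widetilde M^{-1}\nabla=N\widetilde M^{-1}\nabla .
\]
It follows that $\nabla A^{n-1}=0$ and
\begin{equation}\label{eq:incr}
A^{t+1}-A^t=-\Gamma\nabla^TN^t\widetilde M^{-1}\nabla .
\end{equation}
Hence $A^t=\1\pi^T$ for all $t\geq n-1$, where $\pi_i$ is proportional to $1/c_i$ and $\sum_i\pi_i=1$.

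To find the constant of proportionality, let $y=\widetilde Z(1)^{-1}e_{n-1}$ and $u=\Gamma\nabla^Ty$. The corner entry of $Z'(1)^{-1}$ is $1$, so $y_1=1/(w_1w_{n-1})$ and $u_1=-c_1y_1=-a/w_{n-1}$. Since $\nabla u=e_{n-1}$, we have $u=u_1\1+e_n$. Also, $\sum_iu_i/c_i=\1^T\nabla^Ty=0$. Therefore $\sum_i1/c_i=-1/(c_nu_1)=1/(ab)$, and
\[
|\pi_i|=\frac{|ab|}{|c_i|}\geq\frac1{54m^{7/2}\beta}\geq1 .
\]
Finally, $|c_i|=O(n^{15/2})$, so the right-hand side of (\ref{eq:incr}) has norm $O(n^9)$. Summing over $t<n-1$ gives $K(A)=O(n^{10})$. This completes the proof of Theorem \ref{th:line}. \qed

\section{Convergence time for general graphs}\label{s:gen}

We now turn to our main result.

\begin{theorem}\label{th:gen}
There is an absolute constant $c$ with the following property. Let $G$ be a connected symmetric graph with $n\geq2$ nodes and diameter $D$. In each of the cases
\begin{itemize}
\item[(a)] $\tau=n$ and $C=2$,
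\item[(b)] $\tau=D\log n$ and $C=2$,
\item[(c)] $\tau=D/\log n$ and $C=n^{12}$,
\end{itemize}
there is an admissible matrix $A$ for $G$ such that $n|\pi_i|\geq1/C$ for all $i$, and
\begin{equation}\label{eq:main}
\|A^t-\1\pi^T\|_\infty\leq n^c\,2^{-t/(c\tau)}\qquad\text{for all }t\geq0.
\end{equation}
Consequently, $K(A)\leq2n^c+1$, $\ \rho\leq2^{-1/(c\tau)}$, and $T_n(\epsilon)=O(\tau\log(n/\epsilon))$.
\end{theorem}

Part (a) gives $\rho\leq1-\Omega(1/n)$, in place of the rate $1-1/(3n^2)$ of Theorem 6.2 in \cite{OT}. Part (c) gives $T_n(n^{-a})=O(D)$ for every fixed $a>0$. By (\ref{eq:diam}), this is optimal on every graph, up to a constant factor. The consequences listed in the theorem are immediate from (\ref{eq:main}); for the bound on $K(A)$, use $t=0$ to bound $\|\1\pi^T\|_\infty$.

The proof has three steps. We first show that the lines of Lemma \ref{l:odd} can be joined, at arbitrary nodes, as if each were a single node. We then cut a spanning tree into lines so that the resulting tree of lines has logarithmic depth. Last, we choose weights for an ordinary diffusion on this shallow tree.

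\subsection{Joining lines}

Suppose that the nodes of a spanning tree of $G$ are partitioned into $q$ paths of the tree, called \emph{segments}. Assume that the number $|P|$ of nodes in each segment $P$ is odd and at most $L$. The $q-1$ tree edges between different segments are called \emph{links}. We give each link $e$ a weight $w_e>0$ and each segment $P$ a mass $\mu_P>0$. Let $d_P$ be the total weight of the links that meet $P$.

\begin{lemma}\label{l:join}
Let $0<\gamma\leq1/L$ and $V\geq1$, and suppose that the following conditions hold.
\begin{itemize}
\item[(i)] $\mu_P\geq2000\,|P|\,d_P$ for every segment $P$.
\item[(ii)] For every assignment of real numbers $f_P$ to the segments,
\[
\gamma\,\min_a\sum_P\mu_P(f_P-a)^2\leq\sum_ew_e(f_{P(e)}-f_{Q(e)})^2,
\]
where $P(e)$ and $Q(e)$ are the segments joined by $e$.
\item[(iii)] The numbers $w_e$, $\mu_P$, and $\gamma$ all lie in $[1/V,V]$.
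\end{itemize}
Then there is an admissible matrix $A$ such that $|\pi_i|\geq\mu_P/\sum_Q\mu_Q$ whenever $i\in P$, and
\[
\|A^t-\1\pi^T\|_\infty\leq(nV)^{c_0}(1-\gamma/2)^t\qquad\text{for all }t\geq0,
\]
where $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $Z_0$ be the block diagonal pencil whose block on $P$ is $\mu_PZ^*_{|P|}$, and let $H=Z_0^{-1}$. Let $B$ be the $(q-1)\times n$ matrix with one row $\sqrt{w_e}\,(e_i-e_j)^T$ for each link $e=\{i,j\}$. We let $A$ be the iteration matrix of
\[
Z(z)=Z_0(z)+B^TB=zM-S .
\]
The off-diagonal entries of $A$ are supported on the tree, and $Z(1)\1=0$. For $z\neq0,1$, put $X=I+BHB^T$. Then
\begin{equation}\label{eq:wood}
\det Z=\det Z_0\,\det X,\qquad Z^{-1}=H-HB^TX^{-1}BH,
\end{equation}
the second identity holding whenever $X$ is invertible. (If $q=1$, the terms that involve $B$ or $X$ are absent.) By Lemma \ref{l:odd}(b),
\[
X(z)=I+\frac{\Lambda}{z-1}+Y(z),\qquad
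\Lambda=\overline B\diag(\mu_P^{-1})\overline B^T,\qquad
Y=B\diag(\mu_P^{-1}E_P)B^T.
\]
Here $E_P$ is the matrix $E$ of that lemma for the segment $P$, and $\overline B$ is obtained by summing the columns of $B$ over each segment. Let $r=1-\gamma/2$. We claim that
\begin{equation}\label{eq:X}
X(z)\text{ is invertible and }\|X(z)^{-1}\|_2\leq6\qquad\text{for }|z|\geq r,\ z\neq1.
\end{equation}

We first consider $\Lambda$. The matrix $\overline B$ is the weighted incidence matrix of the tree of segments, and has rank $q-1$. So the eigenvalues of the symmetric matrix $\Lambda$ are the nonzero eigenvalues of $\diag(\mu_P^{-1})\overline B^T\overline B$. By (ii) they are at least $\gamma$, and by (i) they are at most $2\max_Pd_P/\mu_P\leq1$. For $\lambda\in[\gamma,1]$ and $|z|\geq r$, we have
\[
|z-1+\lambda|\geq|z|-(1-\lambda)\geq\lambda/2,
\]
and hence $|z-1|\leq|z-1+\lambda|+\lambda\leq3|z-1+\lambda|$. Therefore
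\begin{equation}\label{eq:three}
\Big\|\Big(I+\frac{\Lambda}{z-1}\Big)^{-1}\Big\|_2\leq3 .
\end{equation}

We next consider $Y$. Since $r^{-L}\leq(1-1/(2L))^{-L}\leq2$, the entries of $E_P(z)$ have magnitude at most $146|P|$ for $|z|\geq r$. Write $e\sim P$ if the link $e$ meets $P$; it then has exactly one endpoint in $P$. For complex vectors $x$ and $y$ indexed by the links, the Cauchy--Schwarz inequality gives
\begin{align*}
|x^*Yy|&\leq\sum_P\frac{146|P|}{\mu_P}\Big(\sum_{e\sim P}\sqrt{w_e}\,|x_e|\Big)\Big(\sum_{e\sim P}\sqrt{w_e}\,|y_e|\Big)\\
&\leq\sum_P\frac{146|P|d_P}{\mu_P}\Big(\sum_{e\sim P}|x_e|^2\Big)^{1/2}\Big(\sum_{e\sim P}|y_e|^2\Big)^{1/2}
\leq\frac{292}{2000}\,\|x\|_2\|y\|_2 .
\end{align*}
The last step uses (i) and the fact that each link meets two segments. Thus $\|Y\|_2\leq1/6$, which together with (\ref{eq:three}) proves (\ref{eq:X}).

By (\ref{eq:wood}) and (\ref{eq:X}), the only eigenvalue of $A$ with modulus at least $r$ is $1$. This eigenvalue is simple. Indeed, $\det Z_0$ has a zero of order $q$ at $z=1$, by Lemma \ref{l:odd}(c), while
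\[
\det X=(z-1)^{-(q-1)}\det\big(\Lambda+(z-1)(I+Y)\big)
\]
has a pole of order exactly $q-1$. Hence $A^t\to\1\pi^T$ for some $\pi$. Since $\1^TMA=\1^TM$ and $\1^TM\1=\sum_Q\mu_Q$, we have $\pi=M\1/\sum_Q\mu_Q$. The bound on $|\pi_i|$ now follows from Lemma \ref{l:odd}(a).

Finally, $(zI-A)^{-1}=Z(z)^{-1}M$, so Cauchy's formula gives
\[
\|A^t-\1\pi^T\|_\infty\leq r^{t+1}\max_{|z|=r}\|Z(z)^{-1}M\|_\infty .
\]
On this circle $|z-1|\geq\gamma/2$. The entries of $H$, $B$, and $M$ are therefore bounded in magnitude by $V(2V+146n)$, $\sqrt V$, and $Vn^4$, respectively. By (\ref{eq:wood}) and (\ref{eq:X}), the maximum is at most $(nV)^{c_0}$.
\end{proof}

\subsection{Cutting a spanning tree into lines}

Take a breadth-first spanning tree of $G$, with an arbitrary root. Its depth is at most $D$. Let $n_i$ be the number of descendants of node $i$, including $i$ itself. We use the heavy path decomposition \cite{ST}: every node that has children selects a child $j$ with the largest $n_j$, and the selected edges partition the nodes into \emph{heavy paths}. Going down an unselected edge at least halves $n_i$. Thus a path from the root meets at most $1+\log n$ heavy paths.

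Given an odd integer $L$, we cut each heavy path, starting from its top, into segments of $L$ nodes for as long as possible. If an odd number of nodes remains, they form one more segment. If a positive even number remains, we split off the last node, and obtain two more segments.

The \emph{level} of a segment is the number of links between it and the root. Let $h$ be the largest level. The first $a$ nodes of a heavy path meet at most $a/L+2$ segments, so
\begin{equation}\label{eq:h}
h+1\leq\frac{D+1}L+2(1+\log n).
\end{equation}

Let $n_P$ be the value of $n_i$ at the top node of $P$. Our weights depend on parameters $\eta\in[1/4,2]$ and $\sigma\geq0$, and on numbers $\ell_j$ such that $|P|\leq\ell_j$ for every segment at level $j$. For a segment $P$ at level $j$, we give the link above $P$ (if there is one) the weight $\eta^jn_P$, and we set
\[
\mu_P=6000\,\big(\ell_j\eta^jn_P+\sigma|P|\big).
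\]
The idea of weighting tree edges by subtree sizes is taken from \cite{OZ}.

The subtrees attached below $P$ are disjoint, so $d_P\leq(\eta^j+\eta^{j+1})n_P\leq3\eta^jn_P$. Hence condition (i) of Lemma \ref{l:join} holds. The numbers $n_P$ at any one level sum to at most $n$, and so
\begin{equation}\label{eq:mass}
\sum_P\mu_P\leq6000\,n(s+\sigma),\qquad\text{where }s=\sum_{j=0}^h\ell_j\eta^j .
\end{equation}

Condition (ii) reduces to an inequality in one dimension. Suppose that
\begin{equation}\label{eq:chain}
\sum_{j=0}^d\ell_j\eta^jf_j^2+\sigma f_d^2\leq\theta\sum_{j=1}^d\eta^j(f_j-f_{j-1})^2
\end{equation}
for all $d\leq h$ and all real $f_0,\ldots,f_d$ with $f_0=0$. Given numbers $f_P$, subtract a constant so that the root segment has the value zero. For each node $i$, apply (\ref{eq:chain}) to the segments on the path from the root to $i$, and sum over $i$. A segment $P$ occurs for exactly $n_P$ nodes, and it is the last segment for exactly $|P|$ nodes. We obtain
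\[
\sum_P\mu_Pf_P^2\leq6000\,\theta\sum_ew_e(f_{P(e)}-f_{Q(e)})^2 .
\]
Thus condition (ii) holds with
\begin{equation}\label{eq:gamma}
\gamma=\frac1{L+6000\,\theta}.
\end{equation}

\subsection{Proof of Theorem \ref{th:gen}}

For each choice of parameters below, (\ref{eq:h}) gives $h=O(\log n)$, so condition (iii) of Lemma \ref{l:join} holds with $V$ equal to a fixed power of $n$. It therefore suffices to check that $1/\gamma=O(\tau)$ and to bound $|\pi_i|$ from below.

In parts (a) and (b), we take $\sigma=s$. Then $\mu_P\geq6000s$, and (\ref{eq:mass}) gives $n|\pi_i|\geq1/2$. By the Cauchy--Schwarz inequality, each $f_j^2$ in (\ref{eq:chain}) is at most $\sum_{l=1}^h\eta^{-l}$ times the sum on the right-hand side. Hence (\ref{eq:chain}) holds with
\begin{equation}\label{eq:theta}
\theta=2s\sum_{l=1}^h\eta^{-l}.
\end{equation}

\smallskip
\noindent\emph{Part (a).} Let $L$ be the smallest odd integer that is at least $n$. Each heavy path then consists of at most two segments. The path from the root to a segment $P$ at level $j$ must use at least $(j-1)/2$ unselected edges, so $|P|\leq n_P\leq n2^{(1-j)/2}$. Take $\ell_j=n2^{(1-j)/2}$ and $\eta=2^{1/4}$. The sums in (\ref{eq:mass}) and (\ref{eq:theta}) are then both geometric with ratio $2^{-1/4}$. We get $s=O(n)$, $\theta=O(n)$, and $1/\gamma=O(n)$.

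\smallskip
\noindent\emph{Part (b).} Let $L$ be the smallest odd integer that is at least $D/\log n$, and let $\ell_j=L$. By (\ref{eq:h}), $h+1\leq6\log n$. If $D\leq\log n$, then $L=1$ and $h\leq D$. Otherwise, $L\leq3D/\log n$. In both cases, $(h+1)L=O(D)$. Taking $\eta=1$, we get $\theta=2h(h+1)L$ and $1/\gamma=O(D\log n)$.

\smallskip
\noindent\emph{Part (c), when $D>\log n$.} Take $L$ and $\ell_j$ as in part (b), with $\eta=1/4$ and $\sigma=0$. We have
\[
2^{-j}f_j=\sum_{l=1}^j2^{-(j-l)}\cdot2^{-l}(f_l-f_{l-1}).
\]
Convolution with the sequence $1,\frac12,\frac14,\ldots$ increases the Euclidean norm by a factor of at most $2$. So (\ref{eq:chain}) holds with $\theta=4L$, and (\ref{eq:gamma}) gives $1/\gamma=O(D/\log n)$. Moreover, $s\leq4L/3$ and $\mu_P\geq6000L4^{-h}$. Since $h+1\leq6\log n$, we obtain $n|\pi_i|\geq\frac34\,4^{-h}\geq n^{-12}$.

\smallskip
\noindent\emph{Part (c), when $D\leq\log n$.} Here a stochastic matrix that drifts toward the root is enough, as in Section 6.1 of \cite{OT}. Let $\alpha=n^{-8/D}\leq2^{-8}$, and let $A$ be the transition matrix of the following chain on the tree. With probability $1-\alpha$, it takes an \emph{up step}, moving to the parent (or staying, if it is at the root). With probability $\alpha$, it takes a \emph{down step}: from node $i$ it moves to each child $j$ with conditional probability $n_j/n_i$, and stays otherwise.

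By detailed balance, $\pi_i$ is proportional to $n_i(\alpha/(1-\alpha))^k$, where $k$ is the depth of $i$. These numbers sum to at most $2n$, so $n\pi_i\geq\alpha^D/2\geq n^{-12}$.

Run copies of the chain from all initial nodes, with a common choice of up or down at each step, and let copies that meet move together. Until the largest depth among the copies reaches zero, an up step reduces it by one and a down step raises it by at most one. So for $t\geq2D$, all copies have met by time $t$, unless there were more than $t/4$ down steps. Since $2\leq n^{1/D}$, this exception has probability at most $2^t\alpha^{t/4}\leq n^{-t/D}$. Hence $\|A^t-\1\pi^T\|_\infty\leq2n^{-t/D}$ for $t\geq2D$. The norm never exceeds $2$, so it is at most $2n^{2-t/D}=2n^2\,2^{-t/\tau}$ for all $t$. This completes the proof. \qed

\section{Concluding remarks}\label{s:end}

We have seen that the quadratic convergence time of the scaled agreement algorithm depends on the positivity of the scale factors. Among polynomially conditioned designs on a line, positive scalings need $\Omega(n^2/\log^2n)$ steps to halve the error, while signed scalings give the exact answer in $n-1$ steps. On a general graph, a single polynomially conditioned matrix reaches inverse polynomial accuracy within a constant factor of the time that a message needs to cross the network.

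Our designs require a fixed graph that is known to a designer, and we have not tried to optimize the exponents in the conditioning bounds. They rely on cancellations between distant nodes, and we make no claim about their behavior when links fail.

Two questions remain open. First, we do not know whether subquadratic time is possible on a line when both $C(A)$ and $K(A)$ are bounded by constants. Second, Theorem \ref{th:line} gives exact convergence only on graphs that contain a Hamiltonian path. It would be interesting to know whether every tree has a polynomially conditioned admissible matrix with $\rho=0$.

\end{document}
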